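# The Price of Unavailable Links in Wireless Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many time slots it takes to connect a wireless network when some node pairs cannot be used as links. The $n$ nodes lie in the plane. Interference follows the SINR model with power control and path-loss exponent $\alpha>2$, and it also travels between unavailable pairs. The task is to choose a spanning tree of available links and schedule it in few slots.

Suppose that each pair is available independently with a fixed probability $0<p<1$. We show that for *every* placement of the nodes, with high probability, the optimum is $\Theta(\sqrt{\log n})$ slots and the minimum spanning tree (MST) attains it up to a constant factor. If instead an adversary makes $F$ pairs unavailable, leaving the network connected, then the MST can be scheduled in $O(\sqrt F+\log^* n)$ slots. On every placement, the adversary can force all spanning trees to use $\Omega(\sqrt F)$ slots.

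## 1 Introduction

We study the cost of connecting a wireless network as a function of how many of its links have failed. The cost is the number of slots needed to schedule a spanning tree under interference.

Two extremes have been examined. When every pair of nodes in the plane can serve as a link, the MST has a schedule of nearly constant length [9]. Halldórsson, Kortsarz, Mitra and Tonoyan [6] pointed out that real networks do not offer every pair, and they allowed an arbitrary *link graph* of available pairs. Then no good absolute bound is possible, since the link graph could be a star. They gave approximation algorithms, and showed that the MST can be worse than the best tree by a factor $\Omega(n^{1/3})$.

Their bad example discards almost all pairs and arranges the rest carefully. This leaves open what happens between the extremes:

> *What does an unavailable link cost?*

How many failures does it take to slow a network down by a given factor? What happens when a constant fraction of the links fail at random? Can a good placement of the nodes absorb the damage, and is it necessary to give up the MST?

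**Our Results:** All results are for the planar SINR model with power control and $\alpha>2$, where failures do not remove any interference.

Our main result concerns pairs that are available independently with a fixed probability $0<p<1$. For every placement of $n$ nodes, chosen before the failures, the optimal schedule length is $\Theta(\sqrt{\log n})$ with high probability, and the MST attains this order. Thus a grid, a line and an exponentially spaced chain all have the same complexity up to constants.

For general $p\in[1/n,1)$, put $\lambda=\ln\frac1{1-p}$. With high probability, provided the link graph is connected, the optimum and the cost of the MST both lie between
$$
\Omega\left(\sqrt{\frac{\log n}{\lambda}}+\frac1p\right)
\qquad\text{and}\qquad
O\left(\sqrt{\frac{\log n}{\lambda}}+\frac{\log^* n}{p}\right).
$$
A gap of at most a $\log^* n$ factor remains when $p$ is very close to $0$ or $1$.

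The square root has a deterministic explanation. If the link graph is connected and lacks at most $F$ pairs, then the MST needs $O(\sqrt F+\log^*n)$ slots. Conversely, every placement has a set of at most $F$ pairs whose loss keeps it connected but forces $\Omega(\sqrt F)$ slots. Random failures act locally like an adversary with a budget of $\Theta(\log n)$ pairs.

**Definitions:** Let $V$ be a set of $n\ge2$ points in the plane. A *link* is a pair $e=uv$ of nodes, and its length is $\ell_e=|uv|$. The link graph $\mathcal L=(V,L)$ specifies the *available* links. An MST is a minimum spanning tree of $\mathcal L$ with respect to length. We write $G_p$ for the random link graph in which each pair is available independently with probability $p$, and we put $q=1-p=e^{-\lambda}$.

Fix constants $\alpha>2$, $\beta\ge1$ and a noise level $N\ge0$. A set $S$ of links, each directed from a sender $s_e$ to a receiver $r_e$, is *feasible* if there are powers $P_e>0$ with
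$$
\frac{P_e}{\ell_e^\alpha}\ \ge\ \beta\Big(N+\sum_{f\in S\setminus\{e\}}\frac{P_f}{|s_fr_e|^\alpha}\Big)\qquad\text{for all }e\in S.
$$
A *schedule* is a partition into feasible sets, called *slots*. Let $\chi(\mathcal L)$ be the fewest slots needed by any spanning tree of $\mathcal L$ under any orientation, with $\chi=\infty$ if $\mathcal L$ is disconnected. Our upper bounds hold for every orientation of the tree.

Hidden constants depend only on $\alpha$ and $\beta$, and on any probability that is declared fixed. We take $\log^*$ to be at least $1$. "With high probability" means with probability $1-n^{-\Omega(1)}$.

**Notable Instantiations:** The bounds carry over to less uniform kinds of failure. Fix $\varepsilon>0$.

- *Distance-dependent failures.* Suppose that pairs are available independently, with arbitrary probabilities in $[\varepsilon,1-\varepsilon]$. With high probability, the optimum and the MST both take $\Theta(\sqrt{\log n})$ slots.
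- *Smoothed instances.* Start with any link graph and restore each unavailable pair independently with probability $\varepsilon$. With high probability, the MST takes $O(\sqrt{\log n})$ slots.
- *Reliable short links.* In this setting of [6], links of length at most $1$ are available and links longer than $\Pi$ are not. Suppose that the others are available independently with probabilities at least $\varepsilon$. With high probability, either the link graph is disconnected or its MST takes $O(\sqrt{\log n})$ slots, regardless of $\Pi$.

**Related Work:** For complete link graphs, Moscibroda and Wattenhofer [11] introduced the scheduling complexity of connectivity and bounded it by $O(\log^4n)$. Halldórsson and Mitra [7] obtained $O(\log n)$ by proving that the MST is geometrically sparse. Our *density* is a version of their sparsity. Halldórsson and Tonoyan [9] obtained $O(\log^*\Lambda)$, where $\Lambda$ is the ratio of the longest to the shortest link length, and showed that this is tight for the MST. We use Kesselheim's feasibility criterion [10], and Lemma 6 adapts the conflict graphs of [8].

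For arbitrary link graphs, [6] gives an $O(\log n)$-approximation in the SINR model. When short links are reliable, it bounds the cost of the remaining MST links by $O(\Pi\sqrt\chi)$. We are not aware of earlier bounds in terms of the number or the probability of link failures.

Independent edge failures on geometric point sets have been studied with other objectives. Frieze and Pegden [4] consider path and tour lengths on random points, and Har-Peled and Lusardi [5] construct spanners on arbitrary points. The order $\sqrt{\log n}$ also occurs in work of Devroye and Morin [3], as the receiver-centric interference of the MST of uniformly random points. There all links are available, and other trees do asymptotically better.

Our use of cones goes back to Yao [12]. The lower bound uses a greedy choice of disjoint nearest-neighbor disks, as in density nets [2], and a division into disks and annuli in the spirit of [1].

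**Outline of the paper:** Sec. 2 gives the basic tools and an example where the MST fails by a linear factor. Sec. 3 shows that crowding MST links together takes quadratically many failures. Sec. 4 converts this into schedules, and Sec. 5 treats random failures. The lower bounds are in Sec. 6. Appendix A proves some standard facts about the model.

## 2 Bundles and a Bad Example

A *dyadic square* is a set $[i2^h,(i+1)2^h)\times[j2^h,(j+1)2^h)$ with $i,j,h\in\mathbb Z$. If $Q$ is a dyadic square of side $s$, its *bundle* $B(Q)$ consists of all links, available or not, that have an endpoint in $Q$ and length at least $4s$. The *density* of a set $S$ of links is $\psi(S)=\max_Q|S\cap B(Q)|$. Let $d(e,f)$ be the least distance between an endpoint of $e$ and an endpoint of $f$.

The following facts are proved in Appendix A.

**Lemma 1.** *Let $a\ge1$.*

*(a) The links of length at least $\ell$ with an endpoint within distance $a\ell$ of a given point are covered by $O(a^2)$ bundles.*

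*(b) Links $e,f$ in a common bundle satisfy $d(e,f)<\min(\ell_e,\ell_f)$.*

*(c) Suppose that $\psi(S)\le1$, that the lengths in $S$ differ by at most a factor $2$, and that $d(e,f)\ge a\ell_f$ for all $f\in S$. Then $\sum_{f\in S}(\ell_f/d(e,f))^\alpha=O(a^{2-\alpha})$.*

*(d) Every feasible set has density $O(1)$.*

Order the links by non-decreasing length, breaking ties arbitrarily, and denote the order by $\prec$. Define
$$
W(S,e)=\sum_{f\in S,\ f\prec e}\Big(\frac{\ell_f}{d(e,f)}\Big)^\alpha,
\qquad
\tau=\frac1{4\cdot3^\alpha(4\beta+2)}.
$$
The next lemma is the orientation-free form of [10, Thm. 3].

**Lemma 2 (Kesselheim).** *If $W(S,e)\le\tau$ for all $e\in S$, then $S$ is feasible under every orientation.*

To leave room for combining sets, we call $S$ *quiet* if $W(S,e)\le\tau/2$ for all $e\in S$.

With unrestricted failures, the MST can be as bad as any tree. The following example is stronger than the $\Omega(n^{1/3})$ example of [6], but unlike that one it is specific to our interference model.

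**Theorem 1.** *For every $n$ there is a link graph on $n$ collinear nodes with $\chi=O(1)$ whose MST requires $\Omega(n)$ slots.*

*Proof.* Place $o$ at $0$ and $v_j$ at $(-3)^j$, for $1\le j<n$. The available links are $ov_j$, of length $3^j$, and $f_j=v_jv_{j+1}$, of length $4\cdot3^j$. Each $f_j$ is the longest link of the cycle $o,v_j,v_{j+1}$, so the MST is the star at $o$. This star lies in one bundle and needs $\Omega(n)$ slots by Lemma 1(d).

Now take the path $o,v_1,\dots,v_{n-1}$. For $i\le j-2$ we have $d(f_i,f_j)\ge2\cdot3^{j-1}$, so $\ell_{f_i}/d(f_i,f_j)\le6\cdot3^{i-j}$. Color $f_j$ by $j$ modulo a large constant, and give $ov_1$ its own color. Each color class is feasible by Lemma 2. ∎

## 3 Crowded Trees Need Many Failures

We associate 13 *lists* of nodes with each dyadic square $Q$, of side $s$ and center $x$. The first list is $V\cap Q$, in any fixed order. For the others, divide the plane into 12 cones with apex $x$ and angle $\pi/6$. The list of a cone holds its nodes at distance at least $3s$ from $x$, sorted by non-decreasing distance from $x$. The lists do not depend on the link graph.

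**Lemma 3.** *Each endpoint of a link $e\in B(Q)$ occurs in a list of $Q$ in which it and its predecessors have pairwise distances less than $\ell_e$.*

*Proof.* Write $e=uv$ with $u\in Q$. The first list works for $u$, since $\sqrt2s<\ell_e$. As $|ux|\le s$, we have $3s\le|vx|\le\ell_e+s$, so $v$ is in the list of a cone. Let $w'$ precede $w$ in that list, with $w$ no later than $v$. Moving from $w$ toward $x$ and then along a circle to $w'$ gives
$$
|ww'|\le|wx|-|w'x|+\tfrac\pi6|w'x|\le\ell_e+s-\left(1-\tfrac\pi6\right)3s<\ell_e.\qquad∎
$$

Fix dyadic squares $Q_1,\dots,Q_t$. A node is a *root* if, in at least one of their $13t$ lists, it occurs and has no available link to any of its predecessors. Adding available links cannot create roots.

**Lemma 4.** *For any MST $T$, the number of links of $T$ in $B(Q_1)\cup\dots\cup B(Q_t)$ is at most the number of roots.*

*Proof.* Let $e$ be such a link. From each endpoint, move repeatedly to a predecessor along an available link, in the list given by Lemma 3. The walk ends at a root and uses only links shorter than $e$. Represent $e$ by an edge between the two roots reached. This defines a multigraph on the roots, possibly with loops.

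We claim that it is a forest. Kruskal's algorithm produces $T$ under a suitable way of breaking ties. If the multigraph has a cycle, let $e$ be the link represented on it that Kruskal's algorithm considers last. The other links of the cycle, together with the walks, join the endpoints of $e$. All these links are available and are considered before $e$. So $e$ is rejected, a contradiction. ∎

**Lemma 5.** *The number of roots of $t$ fixed dyadic squares is at most:*

*(a) $13t+8\sqrt{tF}$, if at most $F$ pairs are unavailable;*

*(b) $13(\Delta+1)t$, if each node is in at most $\Delta$ unavailable pairs;*

*(c) $104t/p+15\sqrt{th/\lambda}$ with probability at least $1-e^{-h}$, for any $h>0$, if the link graph is $G_p$.*

*Proof.* Put $m=13t$. The *position* of a node in a list is its number of predecessors. Given $K$ distinct roots, choose for each a list that makes it a root. This gives a set $Y$ of $K$ pairs (list, position), occupied by distinct nodes. Let $\sigma(Y)$ be the sum of the positions. If $k_i$ of them are in list $i$, then by convexity
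$$
\sigma(Y)\ge\sum_i\binom{k_i}2\ge\frac{K(K-m)}{2m}.\tag{1}
$$
A root at position $a$ certifies that $a$ pairs containing it are unavailable. Each pair is certified at most twice. Hence $Y$ determines at least $\sigma(Y)/2$ pairs that must all be unavailable.

In case (a) we get $K(K-m)\le4mF$, so $K\le m+2\sqrt{mF}$. In case (b) all the positions are at most $\Delta$, so $K\le m(\Delta+1)$.

For (c), let $K=\lceil8m/p+4\sqrt{mh/\lambda}\rceil$. Then $K\ge2m$, and (1) gives $\sigma(Y)\ge K^2/(4m)$. By a union bound over $Y$, the probability of having at least $K$ roots is at most
$$
\sum_Yq^{\sigma(Y)/2}
\le q^{K^2/(16m)}\prod_{a\ge0}\big(1+q^{a/4}\big)^m
\le\exp\Big(-\frac{\lambda K^2}{16m}+\frac{4m}p\Big).
$$
The last step uses $1-q^{1/4}\ge p/4$. Since $\lambda\ge p$, we have $\lambda K^2/(16m)\ge4m/p+h$, which proves (c). ∎

## 4 Scheduling Algorithm

Applying Lemma 5 with $t=1$ bounds the density of the MST. Density alone does not determine the schedule length up to a constant, because sets of constant density can need unboundedly many slots [9]. To avoid losing a factor, we use that the failure term in Lemma 5 grows only like $\sqrt t$. This means that few bundles can each hold many links of their own.

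We first schedule a set that is covered by few bundles. The construction is that of [8], with the required separation capped in terms of the number of bundles.

**Lemma 6.** *A set $S$ of density $\psi$ that is covered by $t$ bundles can be partitioned into $O(\psi\log^*t)$ quiet sets.*

*Proof.* Let $\varphi(y)=\gamma(1+\log_2y)^{2/(\alpha-2)}$ for $y\ge1$, where $\gamma\ge1$ is a large constant. Declare links $f\prec e$ of $S$ adjacent if
$$
d(e,f)\le\ell_f\cdot\min\{\gamma t^{1/\alpha},\ \varphi(\ell_e/\ell_f)\}.
$$

Let $I$ be an independent set. By Lemma 1(b), $\psi(I)\le1$, and so $|I|\le t$. Fix $e\in I$. The links $f\prec e$ with $d(e,f)>\gamma t^{1/\alpha}\ell_f$ contribute at most $\gamma^{-\alpha}$ to $W(I,e)$. Group the other links $f\prec e$ of $I$ by $j=\lfloor\log_2(\ell_e/\ell_f)\rfloor$. By Lemma 1(c) with $a=\varphi(2^j)$, group $j$ contributes $O(\gamma^{2-\alpha}(1+j)^{-2})$. So $I$ is quiet when $\gamma$ is large enough.

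It remains to show that each link $f$ has $O(\psi\log^*t)$ neighbors $e\succ f$, for then greedy coloring from longest to shortest suffices. Measure lengths in units of $\ell_f$. Choose a constant $y_0\ge\gamma$ such that $\varphi(y)<y$ and $\varphi(\varphi(2^y))\le y$ for all $y\ge y_0$. Define $y_{i+1}$ by $\varphi(y_{i+1})=y_i$. This sequence is increasing and satisfies $y_{i+2}\ge2^{y_i}$.

By Lemma 1(a), there are $O(\psi)$ neighbors $e\succ f$ with $d(e,f)\le y_0$. A neighbor $e\succ f$ with $y_i<d(e,f)\le y_{i+1}$ has $\varphi(\ell_e)>y_i$, and hence $\ell_e>y_{i+1}$. By Lemma 1(a) again, there are $O(\psi)$ of these for each $i$. All neighbors $e\succ f$ have $d(e,f)\le\gamma t^{1/\alpha}$, so only $O(\log^*t)$ values of $i$ occur. ∎

**Lemma 7.** *Let $b\ge1$, $c\ge0$ and $|S|\le n$. Suppose that, for every $t\ge1$, any $t$ bundles together contain at most $bt+c\sqrt t$ links of $S$. Then $S$ can be partitioned into $O(c+b\log^*n)$ quiet sets.*

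*Proof.* Repeatedly choose a bundle containing the most remaining links of $S$, and remove those links. Let $S_1,S_2,\dots$ be the removed sets. Their sizes are non-increasing, so the assumption gives $|S_t|\le b+c/\sqrt t$. By the greedy choice, $\bigcup_{j\ge t}S_j$ has density $|S_t|$.

Let $i_0\ge0$ be the least integer with $c/2^{i_0}\le b$. For $0\le i<i_0$, form a batch from the sets $S_t$ with $4^i\le t<4^{i+1}$. It has density at most $2c/2^i$ and is covered by $4^{i+1}$ bundles. By Lemma 6, these batches need
$$
\sum_{i<i_0}O\big(c\,2^{-i}\log^*(4^{i+1})\big)=O(c)
$$
quiet sets in total. The remaining links have density at most $2b$ and are covered by $n$ bundles. They need $O(b\log^*n)$ more. ∎

**Theorem 2.** *Let $\mathcal L$ be a connected link graph on $n$ points in the plane. If at most $F$ pairs are unavailable, then any MST can be scheduled in $O(\sqrt F+\log^*n)$ slots. If each node is in at most $\Delta$ unavailable pairs, then $O((\Delta+1)\log^*n)$ slots suffice.*

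*Proof.* By Lemmas 4 and 5, we can apply Lemma 7 with $(b,c)=(13,8\sqrt F)$ in the first case and $(b,c)=(13(\Delta+1),0)$ in the second. Quiet sets are feasible by Lemma 2. ∎

## 5 Random Failures

The upper bound for random failures survives an adversary who sees the outcome and then adds available links.

**Theorem 3.** *Let $V$ be any set of $n$ points in the plane, and let $0<p<1$. With probability at least $1-2/n^2$, every MST of every connected link graph $\mathcal L\supseteq G_p$ can be scheduled in*
$$
O\left(\sqrt{\frac{\log n}\lambda}+\frac{\log^*n}p\right)
$$
*slots.*

We cannot usefully apply Lemma 7 to the whole tree, since crowded bundles may occur in many distant places. We therefore divide the links into small *boxes*, apply the lemma in each box, and reuse the colors across boxes.

Let $R\ge4$ be the least power of two exceeding a sufficiently large constant times $(\log n)^{1/(\alpha-2)}$. A link is in *band* $j$ if its length lies in $[R^j,R^{j+1})$. Designate one endpoint of every pair. A *box* consists of the pairs of some band $j$ whose designated endpoints lie in a given dyadic square of side $R^{j+2}$, called its *cell*. The boxes partition the pairs and do not depend on the link graph.

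**Lemma 8.** *Let $S$ have at most $n$ links and density $\psi$. If $S\cap X$ can be partitioned into $y$ quiet sets for each box $X$, then $S$ can be scheduled in $O(y+\psi)$ slots.*

*Proof.* Classify the boxes by the parities of the band and of the two integer coordinates of the cell. We use a separate palette for each of the eight classes, so consider one class.

Process its boxes in non-increasing order of band. Let $X$ be the current box, with band $j$ and a cell of center $x$ and side $D=R^{j+2}$. For each $z\in\{D,nD\}$, forbid the colors of the previously colored links that have length at least $z$ and an endpoint within distance $2z$ of $x$. By Lemma 1(a), this forbids $O(\psi)$ colors. Give the quiet sets of $S\cap X$ distinct colors that are not forbidden. A palette of $y+O(\psi)$ colors suffices.

Suppose that $f\prec e$ have the same color, with $f\in X$ and $e\notin X$. Then $\ell_f<D/R$, and both endpoints of $f$ are within $D/\sqrt2+D/R\le D$ of $x$.

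If $e$ is in band $j$, then the two cells are at distance at least $D$, so $d(e,f)\ge D-2D/R\ge D/2$. Otherwise $e$ is in band at least $j+2$. Then $\ell_e\ge D$, and the rule for $z=D$ gives $d(e,f)\ge D$. In both cases,
$$
d(e,f)\ge R\ell_f/2.\tag{2}
$$
If moreover $\ell_e\ge nR^2\ell_f$, then $\ell_e\ge nD$, and the rule for $z=nD$ gives
$$
d(e,f)\ge nD\ge nR\ell_f.\tag{3}
$$

Now let $I$ be a color class. Any two of its links $f\prec e$ satisfy $d(e,f)\ge\ell_f$, by quietness if they share a box and by (2) otherwise. So $\psi(I)\le1$ by Lemma 1(b). For $e\in I$, we split $W(I,e)$ into three parts.

- The links in the box of $e$ contribute at most $\tau/2$.
- The links of length at most $\ell_e/(nR^2)$ contribute at most $n(nR)^{-\alpha}\le R^{-\alpha}$, by (3).
- The rest fall into $O(\log(nR))$ groups with lengths within a factor $2$. By (2) and Lemma 1(c), they contribute $O(R^{2-\alpha}\log(nR))$.

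By the choice of $R$, the total is at most $\tau$. So $I$ is feasible by Lemma 2. ∎

*Proof of Theorem 3.* We bound numbers of roots in $G_p$. These bounds persist in any $\mathcal L\supseteq G_p$, so by Lemma 4 they apply to any MST $T$ of $\mathcal L$.

First consider the density. The nonempty sets $V\cap Q$, for dyadic $Q$, form a laminar family and so number less than $2n$. A nonempty bundle is determined by such a set and by the length of its shortest link. Hence there are at most $n^3$ nonempty bundles. Choose one square for each, and apply Lemma 5(c) with $t=1$ and $h=5\ln n$. Except with probability $n^{-2}$,
$$
\psi(T)=O\big(1/p+\sqrt{(\log n)/\lambda}\big).\tag{4}
$$

Next, let $X$ be a nonempty box of band $j$. The endpoints of its links lie in the $3\times3$ block of squares of side $R^{j+2}$ centered at its cell. Let $\mathcal Q_X$ be the family of dyadic squares in this block with side between $R^j/4$ and $R^{j+2}$. It has at most $M=192R^4$ members.

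Every nonempty set $X\cap B(Q)$ is contained in $B(Q')$ for some $Q'\in\mathcal Q_X$. Indeed, $Q$ has side less than $R^{j+2}$ and lies in the block. If its side is at least $R^j/4$, take $Q'=Q$. Otherwise take the dyadic square of side $R^j/4$ that contains $Q$.

Apply Lemma 5(c) to every $t$-element subfamily of every $\mathcal Q_X$, with $h=4\ln n+t\ln(2M)$. There are fewer than $n^2$ nonempty boxes, so the total failure probability is at most
$$
n^2\sum_{t\ge1}M^t\,n^{-4}(2M)^{-t}=n^{-2}.
$$
Outside this event, every set $T\cap X$ satisfies the assumption of Lemma 7 with
$$
b=\frac{104}p+15\sqrt{\frac{\ln(2M)}\lambda},\qquad c=30\sqrt{\frac{\ln n}\lambda}.
$$
Since $M$ is polylogarithmic in $n$, we have $\sqrt{\ln(2M)}\,\log^*n=O(\sqrt{\log n})$. So each $T\cap X$ splits into $O\big(\sqrt{(\log n)/\lambda}+(\log^*n)/p\big)$ quiet sets. Lemma 8 and (4) complete the proof. ∎

## 6 Lower Bounds for Every Placement

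Suppose that $k$ nodes form a tight cluster, far from all other nodes. If the $\binom k2$ links inside the cluster fail, then each of its nodes needs a long link, and these links require $\Omega(k)$ slots. A general point set need not contain such clusters. We show that it always contains many sets that are equally vulnerable.

Let $C\ge1$ be a sufficiently large absolute constant. A *$k$-trap* is a pair of sets $A\subseteq Z\subseteq V$ such that $|A|=k$, $|Z|\le Ck$, and the links between $A$ and $V\setminus Z$ are covered by $C$ bundles. We call $A$ its *core*. Its *inner links* are the links within $Z$ that have an endpoint in $A$. There are at most $Ck^2$ of them.

**Observation 1.** *If $j$ nodes in the core of a trap have no available inner link, then $\chi(\mathcal L)=\Omega(j)$.*

Indeed, any spanning tree then has $j$ distinct links between $A$ and $V\setminus Z$. By Lemma 1(d), each slot holds $O(1)$ of them.

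**Lemma 9.** *For $2\le k\le n$, every set of $n$ points in the plane has a nonempty family of $\Omega((n/k)^{1/3})$ $k$-traps with pairwise disjoint cores.*

*Proof.* Let $r(v)>0$ be the least radius of a closed disk around the node $v$ that contains at least $k$ nodes. We use the following packing bound, for $a\ge1$:

$(*)$ If $U\subseteq V$ lies in a disk of radius $\rho$, and $r(u)\ge\rho/a$ for all $u\in U$, then $|U|=O(a^2k)$.

To see this, cover the disk by $O(a^2)$ squares of diameter less than $\rho/a$. Each of them holds fewer than $k$ nodes of $U$.

*Traps in disks.* Call $v$ a *pit* if every node $u$ within distance $2r(v)$ of $v$ has $r(u)\ge r(v)/2$. For a pit $v$, let $A$ consist of $k$ nodes within distance $r(v)$ of $v$, and let $Z$ consist of all nodes within distance $2r(v)$. Then $|Z|=O(k)$ by $(*)$. Links from $A$ to $V\setminus Z$ have length at least $r(v)$, so $(A,Z)$ is a trap by Lemma 1(a).

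Scan the pits in non-decreasing order of $r$. Keep a pit $v$ if its closed disk of radius $r(v)$ is disjoint from those of the pits kept earlier. Call the kept pits *centers*, and let $\Gamma$ be the set of centers. Put $g=|\Gamma|$. A node minimizing $r$ is a pit, so $g\ge1$. The centers give $g$ traps with disjoint cores.

Starting at any node $v$, move repeatedly to a node that violates the pit condition of the current node. The value of $r$ more than halves at each step. So we reach a pit $v'$ with $|vv'|\le4r(v)$ and $r(v')\le r(v)$. Some center is within distance $2r(v')$ of $v'$. Therefore
$$
r(v)\ge\operatorname{dist}(v,\Gamma)/6\qquad\text{for all }v\in V.\tag{5}
$$

*A populous annulus.* For a center $w$ and an integer $j$, the *ring* $(w,j)$ consists of the nodes whose distance from $w$ lies in $[2^j,2^{j+1})$. It is *clear* if no other center has distance from $w$ in $[2^{j-2},2^{j+3}]$. Each other center spoils an interval of at most six values of $j$. So at most $6g^2$ rings are not clear, and the clear rings around each center form at most $g$ maximal runs of consecutive values of $j$. Let $y$ be the largest number of nodes in the union of one run.

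Assign each node outside $\Gamma$ to the ring that contains it around a nearest center. By (5) and $(*)$, each ring is assigned $O(k)$ nodes. Hence
$$
n\le g+O(g^2k)+g^2y.\tag{6}
$$

*Traps in the annulus.* If $(w,j)$ is clear, then a node whose distance from $w$ lies in $[2^{j-1},2^{j+2}]$ is at distance at least $2^{j-2}$ from every center. By (5) and $(*)$, there are $O(k)$ such nodes.

Take a run with $y$ nodes, around a center $w$. Sort its nodes by distance from $w$, and form $\lfloor y/k\rfloor$ disjoint groups of $k$ consecutive nodes. Let $A$ be a group, with least and greatest distances $\rho_1$ and $\rho_2$ from $w$. Let $Z$ consist of all nodes whose distance from $w$ lies in $[\rho_1/2,2\rho_2]$.

Nodes at distance strictly between $\rho_1$ and $\rho_2$ belong to $A$. Since $\rho_1$ and $\rho_2$ are attained in clear rings, each of the ranges $[\rho_1/2,\rho_1]$ and $[\rho_2,2\rho_2]$ holds $O(k)$ nodes. So $|Z|=O(k)$.

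A link from $A$ to $V\setminus Z$ goes either inward or outward. An inward link has length at least $\rho_1/2$ and an endpoint within $\rho_1/2$ of $w$. An outward link has length at least $\rho_2$ and an endpoint within $\rho_2$ of $w$. By Lemma 1(a), $O(1)$ bundles cover both kinds, so $(A,Z)$ is a trap.

We thus have $\mu=\max(g,\lfloor y/k\rfloor)\ge1$ traps with disjoint cores. Since $y<2\mu k$, inequality (6) gives $n=O(\mu^3k)$. ∎

**Theorem 4.** *Let $V$ be any set of $n$ points in the plane. For $1\le F\le\binom n2$, some connected link graph on $V$ with at most $F$ unavailable pairs has $\chi=\Omega(\sqrt F)$. For $1\le\Delta<n$, some connected link graph on $V$ with at most $\Delta$ unavailable pairs at each node has $\chi=\Omega(\Delta)$.*

*Proof.* For the first claim, put $\Delta=\sqrt F<n$. In both cases let $k=\lfloor\Delta/C\rfloor$. If $k<2$, the bound is trivial. Otherwise take a $k$-trap and make exactly its inner links unavailable. This removes at most $Ck^2\le\Delta^2$ pairs in total and at most $|Z|\le\Delta$ at each node. As $|Z|<n$, some node keeps all its links, so the link graph is connected. Observation 1 gives $\chi=\Omega(k)$. ∎

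**Theorem 5.** *Let $V$ be any set of $n$ points in the plane, and let $1/n\le p<1$. With high probability,*
$$
\chi(G_p)=\Omega\left(\sqrt{\frac{\log n}\lambda}+\frac1p\right).
$$

*Proof.* We may assume that $n$ is large. We use the inequalities $1/\lambda\le1/p\le1+1/\lambda$.

Suppose first that $\lambda\ge1/\ln n$. Then $1/p\le1+\sqrt{(\ln n)/\lambda}$. So it suffices to prove $\chi=\Omega(k)$ for
$$
k=\Big\lfloor\sqrt{\frac{\ln n}{10C\lambda}}\Big\rfloor\le\ln n,
$$
and we may assume $k\ge2$. Take the traps of Lemma 9. Their cores are disjoint, so each link is an inner link of at most two of them. Each trap therefore shares inner links with at most $Ck^2$ others. We can greedily select $n^{1/3-o(1)}$ traps with disjoint sets of inner links.

Each selected trap independently loses all its inner links with probability at least $q^{Ck^2}\ge n^{-1/10}$. Except with probability $\exp(-n^{1/5})$, this happens to at least one of them, and Observation 1 applies.

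Now suppose that $\lambda<1/\ln n$. Then $\sqrt{(\ln n)/\lambda}\le1/p$ and $\ln n<1/p\le n$. Take one $k$-trap, with $k=\lfloor1/(8Cp)\rfloor$. The expected number of its available inner links is at most $Ck^2p\le k/8$. By Chernoff's bound there are fewer than $k/4$, except with probability $e^{-k/24}=n^{-\Omega(1)}$. In that case at least $k/2$ core nodes have no available inner link, and Observation 1 gives $\chi=\Omega(1/p)$. ∎

**Corollary 1.** *Fix $0<p<1$. For every set of $n$ points in the plane, with high probability, $\chi(G_p)=\Theta(\sqrt{\log n})$ and every MST of $G_p$ can be scheduled in $O(\chi(G_p))$ slots. The same holds with $\Theta(\sqrt{(\log n)/\lambda})$ whenever*
$$
\frac{(\log^*n)^2}{\log n}\le\lambda\le\frac{\log n}{(\log^*n)^2}.
$$

*Proof.* In this range $G_p$ is connected with high probability. Also $(\log^*n)/p\le(1+1/\lambda)\log^*n\le2\sqrt{(\log n)/\lambda}$, so Theorems 3 and 5 match. ∎

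The instantiations in Sec. 1 follow by coupling. A link graph with independent availabilities of at least $\varepsilon$ can be coupled to contain $G_\varepsilon$, so Theorem 3 applies. One with availabilities of at most $1-\varepsilon$ can be coupled to be contained in $G_{1-\varepsilon}$, so Theorem 5 applies. For reliable short links, add the links longer than $\Pi$ before applying Theorem 3. If the link graph was already connected, this does not change its MSTs.

The lower bounds use the interference model only through Lemma 1(d). They therefore hold in every planar model in which a slot contains $O(1)$ links of each bundle. They also use only that every node is incident with some link, so they apply to all connected spanning structures.

## 7 Open Issues

Three questions remain.

- *The remaining $\log^* n$ factor.* Our bounds differ by this factor for very small $p$, and for $\Delta$ failures per node. Is there a tree, perhaps not the MST, for which the loss is only additive?
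- *Failures that also block interference.* In the Missing Links version of [6], unavailable pairs carry no interference. Our upper bounds still hold there, but the proof of the lower bounds does not. Can random failures then be handled in $o(\sqrt{\log n})$ slots?
- *Fixed power schemes.* The lower bounds apply, but our schedules need power control. What do failures cost when the power of a link depends only on its length?

## A SINR Facts

The arguments below are standard; compare [7, 10].

*Proof of Lemma 1.* (a) Take the dyadic squares with side in $(\ell/8,\ell/4]$ that meet the disk of radius $a\ell$ around the point. There are $O(a^2)$ of them, and their bundles cover the links in question.

(b) If the square has side $s$, then $d(e,f)\le\sqrt2s$, while both lengths are at least $4s$.

(c) Let the lengths lie in $[\ell,2\ell]$. A link $f$ with $2^ia\le d(e,f)/\ell_f<2^{i+1}a$ has an endpoint within distance $2^{i+2}a\ell$ of an endpoint of $e$. By (a), $S$ has $O(4^ia^2)$ such links. Each contributes at most $(2^ia)^{-\alpha}$. Since $\alpha>2$, the sum over $i\ge0$ is $O(a^{2-\alpha})$.

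(d) Fix a feasible set, powers that make it feasible, and a bundle $B(Q)$. Suppose that $m\ge1$ links of the set lie in $B(Q)$ and have their senders in $Q$. Let $e$ be the one with the least power. Each other such link $f$ has $|s_fr_e|\le2\ell_e$, so its interference at $r_e$ is at least $2^{-\alpha}P_e/\ell_e^\alpha$. Feasibility gives $m-1\le2^\alpha/\beta$.

Among the links of the set that lie in $B(Q)$ and have their receivers in $Q$, let $e$ minimize $P_e/\ell_e^\alpha$. Each other such link $f$ has $|s_fr_e|\le2\ell_f$, so its interference at $r_e$ is again at least $2^{-\alpha}P_e/\ell_e^\alpha$. The same bound follows. Hence the density is at most $2+2^{\alpha+1}/\beta$. ∎
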